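# A Direct Proof of the Positive Semidefinite Kernel Criterion for Accelerated Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kim and Yang that a positive semidefinite integral kernel certifies the convergence rate of a continuous-time first-order method. The original argument relaxes an infinite-dimensional performance estimation problem and evaluates its Lagrangian dual. Ours differentiates one rescaled trajectory and completes a square in $\mathbb{R}^d$. It treats convex and strongly convex objectives together, keeps all constants, and allows any reference point in place of the minimizer. Moving the reference point to the end of the trajectory proves the companion theorem on velocity norms. We also give a self-contained proof of the correspondence between function values and gradient norms.

## 1 Introduction

This paper concerns continuous-time methods for the problem

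$$\min_{x\in\mathbb{R}^d} f(x), \tag{1}$$

where $f$ is of class $C^1$, is $\mu$-strongly convex for some $\mu\ge0$, and has a minimizer $x^*$. Fix a starting point $x_0$ and put $\hat f(x)=f(x)-\frac\mu2\|x-x_0\|^2$. Many ODE models of accelerated methods can be written as

$$\dot X(t)=-\int_0^t H^F(t,\tau)\nabla\hat f(X(\tau))\,d\tau,\qquad X(0)=x_0. \tag{2}$$

The main theorem of Kim and Yang [8, Theorem 1] builds a kernel $S^F$ from $H^F$ and a weight $\lambda^F$, and shows that $S^F\succeq0$ implies a convergence guarantee for (2). Their argument, laid out in [8, Sections 3.1–3.3], has five stages. It formulates a performance estimation problem (PEP), relaxes it, forms a Lagrangian with two multiplier functions, maximizes that Lagrangian over function spaces, and applies weak duality.

In this paper, we prove the theorem without any auxiliary optimization problem. The observation is that both ingredients of $S^F$ are coefficients in a single derivative, that of

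$$Z(t)=\lambda^F(t)\,(X(t)-x^*).$$

Convexity bounds the objective gap by the integral of the gradient against $\dot Z$. The condition $S^F\succeq0$ then bounds this integral by a concave quadratic in one vector of $\mathbb{R}^d$. The whole argument consists of identity (3), Proposition 1, and the three displays in the proof of Theorem 1. Sections 4 and 5 obtain the other two theorems of [8] from the same tools. No result of [8] is used in any proof.

### 1.1 Related work

**Continuous-time models and weighted trajectories.** Su *et al.* [11] introduced the ODE model of Nesterov's method, and the kernel description of such models comes from [9]. The curve $Z$ is a *dilated coordinate* in the sense of Suh *et al.* [12], who used such coordinates to derive conservation laws for particular ODEs. Centering at the terminal point, as we do in Section 4, is also their idea. The principle behind Proposition 1 is known: it is the continuous-time form of the anytime online-to-batch conversion [2, 6], and it underlies the approximate duality gap technique [3]. Our contribution is to read the general kernel criterion directly from it.

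**Performance estimation and H-duality.** PEP is due to Drori and Teboulle [4]. A second continuous-time formulation was given in [14] and extended to nonconvex problems in [13]. It is well understood that a dual PEP solution encodes a weighted sum of inequalities. In discrete time, [1] studies how to simplify such proofs, [5] extracts stronger guarantees from them, and [10] verifies and transforms them by matrix algebra. Apart from [8], the closest work is the H-duality theory of Kim *et al.* [7]. For $\mu=0$, they integrate the same convexity inequalities, centered at the minimizer or at the terminal point, and relate the two resulting energy functions by time reversal. The kernels $S^F$ and $S^G$ and Theorems 1–3 below are due to [8], up to the strengthenings that we point out.

## 2 Preliminaries and notations

**Shifted objectives.** For $y\in\mathbb{R}^d$, the function $f_y(x)=f(x)-\frac\mu2\|x-y\|^2$ is convex. We have $\hat f=f_{x_0}$, and $f_{x^*}$ is the function called $\tilde f$ in [8].

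**Kernels and solutions.** A *kernel* is an integrable function on the triangle $0\le\tau\le t\le T$, extended symmetrically to $[0,T]^2$ when needed. This includes the Hilbert–Schmidt kernels of [8]. A *solution* is an absolutely continuous curve that starts at $x_0$ and satisfies its equation almost everywhere. Identities involving derivatives are also understood almost everywhere. Gradients along a solution are continuous, hence bounded, which justifies each use of Fubini's theorem below.

**Positive semidefiniteness.** For a kernel $k$ and a bounded measurable function $u$, let

$$Q_k(u)=\int_0^T\!\!\int_0^t k(t,\tau)\langle u(t),u(\tau)\rangle\,d\tau\,dt.$$

By symmetry, this is half of the integral over $[0,T]^2$. We write $k\succeq0$ if $Q_k(u)\ge0$ for all such scalar $u$. Summing over coordinates gives the same inequality for $\mathbb{R}^d$-valued $u$. For Hilbert–Schmidt kernels this is the usual notion, because bounded functions are dense in $L^2$.

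For integrable $\alpha$, the kernel $2\alpha(t)\alpha(\tau)$ has quadratic form $\|\int_0^T\alpha u\,dt\|^2$. Hence, for $\nu>0$,

$$\nu k(t,\tau)-2\alpha(t)\alpha(\tau)\succeq0\quad\Longleftrightarrow\quad Q_k(u)\ge\frac1\nu\left\|\int_0^T\alpha u\,dt\right\|^2\ \text{ for all bounded measurable }u. \tag{3}$$

**Proposition 1.** *Let $h\in C^1(\mathbb{R}^d;\mathbb{R})$ be convex, and let $\lambda\in C^1([0,T];\mathbb{R})$ satisfy $\dot\lambda\ge0$. For an absolutely continuous curve $X$ and a point $y$, put $Z=\lambda(X-y)$. Then*

$$\Big[\lambda(t)\big(h(X(t))-h(y)\big)\Big]_{t=0}^{t=T}\le\int_0^T\langle\nabla h(X),\dot Z\rangle\,dt. \tag{4}$$

*Proof.* Convexity gives $h(X)-h(y)\le\langle\nabla h(X),X-y\rangle$. The bracketed function is absolutely continuous, and its derivative is

$$\dot\lambda\,(h(X)-h(y))+\lambda\langle\nabla h(X),\dot X\rangle\le\langle\nabla h(X),\dot\lambda(X-y)+\lambda\dot X\rangle=\langle\nabla h(X),\dot Z\rangle.\qquad\square$$

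## 3 The kernel criterion for minimizing objective function value

### 3.1 A motivating example

We first show the mechanism on the model $\ddot X+\frac3t\dot X+\nabla f(X)=0$ with $\dot X(0)=0$ and $\mu=0$. Take $\lambda(t)=t^2/T^2$ and $y=x^*$, and write $v=x_0-x^*$ and $\gamma=\nabla f(X)$. The ODE says that $X+\frac t2\dot X$ has derivative $-\frac t2\gamma$, so

$$\dot Z(t)=\frac{2t}{T^2}\,v-\int_0^t\frac{t\tau}{T^2}\,\gamma(\tau)\,d\tau.$$

With $w=T^{-2}\int_0^Tt\gamma(t)\,dt$, Proposition 1 gives the rate of [11]:

$$f(X(T))-f(x^*)\le2\langle v,w\rangle-\frac{T^2}{2}\|w\|^2\le\frac2{T^2}\|v\|^2.$$

For every system (2), $\dot Z$ splits in the same way into a multiple of $v$ and an integral of past gradients.

### 3.2 The general criterion

Given a kernel $H^F$ and a function $\lambda^F\in C^1([0,T];\mathbb{R})$, define the integrable functions

$$\begin{aligned}
k^F(t,\tau)&=\lambda^F(t)H^F(t,\tau)+\dot\lambda^F(t)\int_\tau^tH^F(s,\tau)\,ds,\\
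\alpha^F(t)&=\frac12\frac{d}{dt}\left\{\lambda^F(t)\left(1-\mu\int_0^t\!\!\int_0^sH^F(s,\tau)\,d\tau\,ds\right)\right\}.
\end{aligned} \tag{5}$$

**Theorem 1.** *Suppose that $\nu>0$, $\dot\lambda^F\ge0$, $\lambda^F(T)=1$, and*

$$S^F(t,\tau):=\nu k^F(t,\tau)-2\alpha^F(t)\alpha^F(\tau)\succeq0.$$

*Then, for every solution $X$ of (2) and every $y\in\mathbb{R}^d$,*

$$f_y(X(T))-f_y(y)\le\lambda^F(0)\big(f_y(x_0)-f_y(y)\big)+\nu\|x_0-y\|^2. \tag{6}$$

The case $y=x^*$ is [8, Theorem 1], whose further assumption $0\le\lambda^F(0)<1$ is not needed.

*Proof.* Let $v=x_0-y$, $\gamma=\nabla f_y(X)$, and $w=\int_0^T\alpha^F\gamma\,dt$. Since $\nabla\hat f(X)=\gamma+\mu v$, integrating (2) gives

$$X(t)-y=\left(1-\mu\int_0^t\!\!\int_0^sH^F(s,\tau)\,d\tau\,ds\right)v-\int_0^t\!\!\int_0^sH^F(s,\tau)\gamma(\tau)\,d\tau\,ds.$$

By the product rule and Fubini's theorem, $Z=\lambda^F(X-y)$ therefore satisfies

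$$\dot Z(t)=2\alpha^F(t)\,v-\int_0^tk^F(t,\tau)\gamma(\tau)\,d\tau. \tag{7}$$

Pairing with $\gamma$, and using (3) and then $\|\nu v-w\|^2\ge0$, we obtain

$$\int_0^T\langle\gamma,\dot Z\rangle\,dt=2\langle v,w\rangle-Q_{k^F}(\gamma)\le2\langle v,w\rangle-\frac1\nu\|w\|^2\le\nu\|v\|^2.$$

Proposition 1 with $h=f_y$ now gives (6). $\square$

**Remark 1.** *The Lagrangian of [8] also weights the chain rule by $\lambda^F$ and the convexity inequality by $\dot\lambda^F$. There, the dynamics is substituted into each constraint separately. Adding the two first turns them into the single derivative $\dot Z$, and (7) then produces $k^F$ and $\alpha^F$ together. No dual function has to be computed, since we only estimate along the given trajectory. The dual problem remains useful for a separate question, namely whether a given weight is the best one [8, Remark 1].*

### 3.3 Applying the criterion at another reference point

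For $\mu>0$, the case $y=x^*$ of (6) does not by itself control $f(X(T))-f(x^*)$. Indeed, its left-hand side is identically zero when $f(x)=\frac\mu2\|x\|^2$. The freedom to choose $y$ removes this limitation.

**Corollary 1.** *In Theorem 1, assume also that $\lambda^F(0)\ge0$ and $\nu<\mu$. Then*

$$f(X(T))-f(x^*)\le\frac{2}{(1-\sqrt{\nu/\mu})^2}\Big(\lambda^F(0)\big(f(x_0)-f(x^*)\big)+\nu\|x_0-x^*\|^2\Big).$$

*Proof.* Write $f(X(T))-f(x^*)=2\delta^2$ with $\delta\ge0$, and let $E=f(x_0)-f(x^*)$, $R=\|x_0-x^*\|$, and $D=\|X(T)-x^*\|$. Choose $y=\frac12(X(T)+x^*)$. Strong convexity gives

$$f(y)\le f(x^*)+\delta^2-\tfrac\mu8D^2,\qquad \tfrac\mu2D^2\le2\delta^2.$$

By the first inequality, the left-hand side of (6) is at least $\delta^2$. By the second, $\|x_0-y\|\le R+\delta/\sqrt\mu$. Since $f_y(x_0)-f_y(y)\le E$, we get

$$\delta^2\le\lambda^F(0)E+\nu\big(R+\delta/\sqrt\mu\big)^2.$$

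The triangle inequality in $\mathbb{R}^2$ yields $\delta\le(\lambda^F(0)E+\nu R^2)^{1/2}+\delta\sqrt{\nu/\mu}$, which rearranges to the claim. $\square$

**TMM ODE.** Let $r=\sqrt\mu>0$. The triple momentum model of [8] is $\ddot X+3r\dot X+2\nabla f(X)=0$ with $\dot X(0)=0$. Variation of constants puts it in the form (2) with $H^F(t,\tau)=4e^{2r(\tau-t)}-2e^{r(\tau-t)}$. For the weight $\lambda^F(t)=e^{2r(t-T)}$ used in [8], formula (5) gives

$$k^F(t,\tau)=2e^{r(t+\tau-2T)},\qquad\alpha^F(t)=re^{r(t-2T)}.$$

Thus $S^F=0$ for $\nu=\mu e^{-2rT}$, and Corollary 1 gives

$$f(X(T))-f(x^*)\le\frac{2\big(f(x_0)-f(x^*)+\mu\|x_0-x^*\|^2\big)}{(e^{\sqrt\mu T}-1)^2}.$$

The order $e^{-2\sqrt\mu T}$ is known for this ODE (see [15] and the references there). Here it follows from the kernel criterion.

## 4 The kernel criterion for minimizing velocity norm

We now apply Proposition 1 with the terminal point as the reference point. Consider

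$$\dot X(t)=-\int_0^tH^G(t,\tau)g(\tau)\,d\tau,\qquad g=\nabla\hat f(X), \tag{8}$$

on $[0,b]$, where $0<b\le T$. Let $\lambda^G\in C^1([0,b];\mathbb{R})$ satisfy $\lambda^G(0)=1$ and $\dot\lambda^G\ge0$.

**Reparametrization of the gradient.** The criterion is stated in terms of

$$p(t)=\lambda^G(t)g(t)-\int_0^t\dot\lambda^G(\tau)g(\tau)\,d\tau, \tag{9}$$

which is written $\nabla\hat f_t(X(t))$ in [8]. To express (8) through $p$, put $\ell=1/\lambda^G$ and $m(t)=\ell(t)\int_0^t\dot\lambda^Gg\,d\tau$. Then $g=\ell p+m$. Since $\ell\dot\lambda^G=-\dot\ell\lambda^G$, we also have $\dot m=-\dot\ell p$. Hence

$$g=Lp,\qquad\text{where }\ (Lu)(t)=\ell(t)u(t)-\int_0^t\dot\ell(\tau)u(\tau)\,d\tau.$$

Define

$$\bar H^G(t,\tau)=\ell(\tau)H^G(t,\tau)-\dot\ell(\tau)\int_\tau^tH^G(t,s)\,ds. \tag{10}$$

By Fubini's theorem, for every bounded measurable $u$,

$$\int_0^t\bar H^G(t,\tau)u(\tau)\,d\tau=\int_0^tH^G(t,\tau)(Lu)(\tau)\,d\tau. \tag{11}$$

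So (8) is equivalent to

$$\dot X(t)=-\int_0^t\bar H^G(t,\tau)p(\tau)\,d\tau. \tag{12}$$

The next theorem holds for any kernel $\bar H^G$. Its proof does not use (10).

**Theorem 2.** *Let $\nu>0$, let $\alpha^G$ be integrable on $[0,b]$, and suppose that*

$$S^G(t,\tau):=\nu\bar H^G(t,\tau)-2\alpha^G(t)\alpha^G(\tau)\succeq0\quad\text{on }[0,b]^2.$$

*Then every solution of (12) satisfies*

$$\left\|\int_0^b\alpha^Gp\,dt\right\|^2\le\nu\big(\hat f(x_0)-\hat f(X(b))\big). \tag{13}$$

*Proof.* Apply Proposition 1 on $[0,b]$ with $h=\hat f$, $\lambda=\lambda^G$, and $y=X(b)$. Here $\dot Z(t)=\lambda^G(t)\dot X(t)-\dot\lambda^G(t)\int_t^b\dot X\,ds$. Fubini's theorem, (12), and (3) give

$$\hat f(X(b))-\hat f(x_0)\le\int_0^b\langle g,\dot Z\rangle\,dt=\int_0^b\langle p,\dot X\rangle\,dt=-Q_{\bar H^G}(p)\le-\frac1\nu\left\|\int_0^b\alpha^Gp\,dt\right\|^2.\qquad\square$$

Bounding the right-hand side of (13) by $\nu\sup_x\{\hat f(x_0)-\hat f(x)\}$ gives [8, Theorem 2]. If (12) holds at $t=b$ and $\alpha^G=C\bar H^G(b,\cdot)$ for a constant $C$, the left-hand side is $\|C\dot X(b)\|^2$.

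## 5 Correspondence between the two criteria

Let $\lambda^F$ be nondecreasing and positive on $(0,T]$, with $\lambda^F(T)=1$, and let $\alpha^F$ be given by (5). Following [8], we pair the two settings by

$$H^G(t,\tau)=H^F(T-\tau,T-t),\qquad\lambda^G(t)=\frac1{\lambda^F(T-t)},\qquad\alpha^G(t)=\alpha^F(T-t). \tag{14}$$

The weight $\lambda^G$ may blow up at $T$, but $\ell(t)=\lambda^F(T-t)$ is $C^1$ on $[0,T]$. Thus $L$, $\bar H^G$, and $S^G$ are defined up to time $T$, and (11) remains valid there.

**Proposition 2.** *Under (14), we have $\bar H^G(t,\tau)=k^F(T-\tau,T-t)$, and hence $S^G(t,\tau)=S^F(T-\tau,T-t)$.*

*Proof.* In (10), substitute $\ell(\tau)=\lambda^F(T-\tau)$, $-\dot\ell(\tau)=\dot\lambda^F(T-\tau)$, and $\int_\tau^tH^G(t,s)\,ds=\int_{T-t}^{T-\tau}H^F(s,T-t)\,ds$. Then compare with (5). $\square$

**Proposition 3.** *Under (14), suppose that $\lambda^G(t)\to\infty$ as $t\to T$, that is, $\lambda^F(0)=0$. If $X$ solves (8) on $[0,T]$, then $\int_0^b\alpha^Gp\,dt\to\frac12\nabla f(X(T))$ as $b\uparrow T$.*

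As in [8], it suffices that a solution on $[0,T)$ extends continuously to $T$. In that case $g$ is bounded, so $\dot X$ is integrable on $[0,T]$.

*Proof.* The product rule in (5) gives $2\alpha^F(t)=\dot\lambda^F(t)-\mu\int_0^tk^F(t,\tau)\,d\tau$. By Proposition 2,

$$2\alpha^G(\tau)=-\dot\ell(\tau)-\mu\int_\tau^T\bar H^G(t,\tau)\,dt.$$

Let $p_b$ equal $p$ on $[0,b]$ and zero on $(b,T]$. Integrating against $p_b$, and using $\dot m=-\dot\ell p$ and (11), we get

$$2\int_0^b\alpha^Gp\,dt=m(b)-\mu\int_0^T\!\!\int_0^tH^G(t,\tau)(Lp_b)(\tau)\,d\tau\,dt. \tag{15}$$

The vector $m(b)$ is the integral of $g$ against the nonnegative weight $\ell(b)\dot\lambda^G$ on $[0,b]$. This weight has total mass $1-\ell(b)\to1$. Its mass on $[0,c]$ is $\ell(b)(\lambda^G(c)-1)\to0$ for each fixed $c<T$. Continuity of $g$ therefore gives $m(b)\to g(T)$, by the same approximate identity argument as in [8, Section 4.1].

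The function $Lp_b$ equals $g$ on $[0,b]$ and equals $m(b)$ on $(b,T]$, so it converges uniformly to $g$. By (8), the right-hand side of (15) tends to $g(T)+\mu(X(T)-x_0)=\nabla f(X(T))$. $\square$

We can now recover [8, Theorem 3].

**Theorem 3.** *Assume (14), $\lambda^F(0)=0$, and $\nu>0$. The following conditions are equivalent:*

(a) *$S^F\succeq0$ on $[0,T]^2$, so that Theorem 1 applies.*

(b) *$S^G\succeq0$ on $[0,b]^2$ for every $b<T$, so that Theorem 2 applies.*

*When they hold, solutions of (2) and of (8) on $[0,T]$ satisfy, respectively,*

$$f_{x^*}(X(T))-f_{x^*}(x^*)\le\nu\|x_0-x^*\|^2\qquad\text{and}\qquad\|\nabla f(X(T))\|^2\le4\nu\big(\hat f(x_0)-\hat f(X(T))\big).$$

*Proof.* By Proposition 2, $Q_{S^G}(u)=Q_{S^F}(u(T-\cdot))$. Hence (a) is equivalent to $S^G\succeq0$ on $[0,T]^2$. This implies (b) by extending test functions by zero, and follows from (b) by dominated convergence. The first guarantee is (6) with $y=x^*$. The second follows from Proposition 3 by letting $b\uparrow T$ in (13). $\square$

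## 6 Conclusion

We have derived both kernel criteria of Kim and Yang from one convexity inequality for the curve $\lambda(X-y)$. The choice $y=x^*$ gives the criterion for function values, and the terminal point gives the criterion for velocity and gradient norms. When $\nu<\mu$, the midpoint of the two turns the first criterion into a bound on the objective gap itself. Since Proposition 1 involves no norm, it may also be a useful starting point for kernel criteria in non-Euclidean settings.
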